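# Approximation Thresholds for Source Location Problems with Bounded Vertex-Connectivity Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the logarithmic ratio of Sakashita, Makino and Fujishige for source location with vertex-connectivity requirements $\kappa$ (internally vertex-disjoint paths) can be improved when the demands are integers at most $k$. We show that, for every fixed $0<\gamma<1$, a ratio of $\Omega(\min\{k,(\ln n)^{1-\gamma}\})$ is unavoidable on $n$-vertex undirected graphs, even with unit costs and uniform demands, unless NP has deterministic algorithms running in time $L^{O(\log\log L)}$ on inputs of length $L$. For fixed $k$, known results on hypergraph vertex cover give hardness $k-1-\varepsilon$ under the Unique Games Conjecture. We prove that this bound is sharp for every $k\ge15$ by giving a Las Vegas $(k-1+\varepsilon)$-approximation algorithm. It applies to undirected graphs and to directed graphs with uniform demands, and it allows concave supply costs. We also show that the directed problem with uniform demand 2 is APX-hard.

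## 1 Introduction

A source location problem asks where to place servers in a network so that every user remains connected to one of them after a prescribed number of failures. Such problems go back to Tamura *et al.* [20]. We study the version of Ito *et al.* [12], in which intermediate vertices may fail but servers do not.

Formally, let $G=(V,A)$ be a graph with $n$ vertices, costs $c:V\to\mathbb R_+$ and demands $d^-,d^+:V\to\{0,\dots,k\}$. Let $\kappa(X,Y)$ be the maximum number of internally vertex-disjoint paths from $X$ to $Y$. It is taken to be infinite if $X$ meets $Y$ or has an arc to $Y$. The problem is

$$
\begin{array}{ll}
\text{Minimize}&\sum_{v\in S}c(v)\\
\text{subject to}&\kappa(S,v)\ge d^-(v)\ \text{ and }\ \kappa(v,S)\ge d^+(v)\quad(v\in V),\\
&S\subseteq V.
\end{array}\tag{1.1}
$$

Ito *et al.* [12] treated undirected graphs with unit costs and uniform demand $k$. That case is polynomially solvable for $k\le2$ and NP-hard for $k\ge3$. For directed graphs, the summary in [18] records polynomial solvability for $k=1$ and hardness for $k\ge3$, leaving $k=2$ open.

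Sakashita, Makino and Fujishige [18] approximated (1.1) within $1+\ln D$, where $D$ is the total demand, and hence within $2\ln n+O(1)$. Their ratio $1+\ln D$ also holds for an *extended* problem, in which supply is bought at each vertex at a concave cost. They proved that the order $\ln D$ cannot be improved, but their hard instances have unbounded demands.

Since $k-1$ is the number of failures to be tolerated, ratios that depend only on $k$ are desirable. In undirected graphs they are known for the other connectivity measures. When paths must start at distinct sources, uniform demands can be handled exactly [15], and Ishii [11] and Fukunaga [9] obtained ratios $O(k)$ for unit costs and $O(k\log k)$ in general. For edge-connectivity, uniform demands can again be handled exactly [2], and Kortsarz and Nutov [14] obtained $O(k)$ in general. The framework of [14] does not include $\kappa$, for which its table lists only $O(\ln D)$. We know of no earlier constant ratio for (1.1) with a fixed $k\ge3$.

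In this paper we determine the dependence on $k$ in the ranges shown in Figure 1.

| Demand bound | Lower bound | Hypothesis | Upper bound |
|---|---|---|---|
| $k=2$, directed | a constant above 1 | $\mathrm P\ne\mathrm{NP}$ | $14+\varepsilon$ |
| fixed $k\ge15$ | $k-2-\varepsilon$ | $\mathrm P\ne\mathrm{NP}$ | $k-1+\varepsilon$ |
| fixed $k\ge15$ | $k-1-\varepsilon$ | Unique Games Conjecture, $\mathrm P\ne\mathrm{NP}$ | $k-1+\varepsilon$ |
| $k\le(\ln n)^{1-\gamma}$ | $\Omega(\gamma k)$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(L^{O(\log\log L)})$ | $O(k)$ |

*Figure 1: Results of this paper. The lower bounds hold with unit costs and uniform demands. The upper bounds hold for the extended problem, if the graph is undirected or the demands are uniform.*

The lower bounds for fixed $k\ge15$ follow quickly from results on hypergraph vertex cover [7, 13], and the work lies in showing that nothing beyond $k-1$ can be proved. The bound for growing $k$ needs a new reduction. Dinur *et al.* [7] obtained hardness about $k/2$ for edges of size $k\le(\log n)^{1/c}$, for one particular constant $c>1$. At the price of a smaller constant factor, we reach every exponent below 1. By [18], no exponent above 1 is possible.

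Our algorithm is of Las Vegas type: its ratio always holds, and its expected running time is polynomial. The lower bounds apply to such algorithms under the zero-error versions of the stated hypotheses. Some restriction on directed instances is necessary, since demands in $\{0,1\}$ already give hardness $\Omega(\log n)$ [14].

Section 2 fixes notation, and Section 3 proves the lower bounds. Section 4 examines deficient sets, Section 5 presents the algorithm, and Section 6 lists what remains open.

## 2 Definitions and Preliminaries

For $X\subseteq V$, let $N^-(X)$ and $N^+(X)$ be the sets of in-neighbors and out-neighbors of $X$ in $V\setminus X$. We call $-$ and $+$ the two *directions*. An undirected graph has only one. Once a direction is fixed we omit the superscript, and write
$$\overline X=X\cup N(X),\qquad d(X)=\max_{v\in X}d(v).$$
We also write $[m]=\{1,\dots,m\}$ and $x(X)=\sum_{v\in X}x(v)$. The $v$th unit vector is $\chi_v$, and $\vee,\wedge$ denote the coordinatewise maximum and minimum.

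**Lemma 2.1** ([18, Lemma 2.3]) *A set $S$ is feasible for (1.1) if and only if, in each direction, $S$ meets $\overline X$ for every nonempty $X$ with $|N(X)|<d(X)$.* □

In the extended problem, each vertex has a monotone concave cost function $c_v:\mathbb R_+\to\mathbb R_+$. We may assume $c_v(0)=0$. By [18, Lemma 4.2], the problem can be written as

$$
\begin{array}{ll}
\text{Minimize}&\sum_{v\in V}c_v(x(v))\\
\text{subject to}&|N(X)|+x(\overline X)\ge d(X)\quad(\emptyset\ne X\subseteq V,\text{ each direction}),\\
&x\in\mathbb R_+^V.
\end{array}\tag{2.1}
$$

Its *integral version* requires $x\in\mathbb Z_+^V$. Problem (1.1) is the case in which $c_v(\delta)=c(v)$ for all $\delta>0$.

A *terminal* is a vertex together with a direction. For a terminal $t$, a set $X\ni t$ and a supply $x$, define in the direction of $t$
$$p_t(X;x)=d(t)-|N(X)|-x(\overline X),\qquad h_t(x)=\max\Big\{0,\ \max_{X\ni t}p_t(X;x)\Big\}.$$
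Thus $x$ is feasible exactly when every $h_t(x)$ vanishes. Since $|N(X)|$ and $x(\overline X)$ are submodular in $X$, the function $p_t(\cdot\,;x)$ is supermodular.

**Lemma 2.2** ([18, Section 4 and the proof of Lemma 5.2]) *The function $h_t$ is nonincreasing, can be evaluated by a maximum flow computation, and satisfies $h_t(x)+h_t(y)\le h_t(x\vee y)+h_t(x\wedge y)$.* □

## 3 Intractability of the Source Location Problem

### 3.1 Fixed Demands

Let $\tau(H)$ denote the minimum size of a vertex cover of a hypergraph $H$. Adding a clique to the reduction of [18, Theorem 3.3] makes its costs and demands uniform.

**Lemma 3.1** *Let $H=(U,\mathcal E)$ be a hypergraph with $\mathcal E\ne\emptyset$ whose edges have between 1 and $k-1$ vertices. One can construct an undirected instance of (1.1) with $|U|+|\mathcal E|$ vertices, unit costs, uniform demand $k$ and optimal value $\tau(H)$.*

**Proof.** Make $U$ a clique. For each $e\in\mathcal E$, add a vertex $v_e$ adjacent to the members of $e$. Every vertex belongs or is adjacent to any given vertex cover of $H$, so a vertex cover is feasible. Conversely, Lemma 2.1 with $X=\{v_e\}$ shows that a feasible set meets $e\cup\{v_e\}$. Replacing each chosen $v_e$ by a member of $e$ gives a vertex cover. □

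For fixed $r$, vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\varepsilon$ if $r\ge3$ [7]. Under the Unique Games Conjecture, it is NP-hard to approximate within $r-\varepsilon$ if $r\ge2$ [13]. Taking $r=k-1$, and replacing edges by pairs of opposite arcs in the directed case, we obtain the following.

**Theorem 3.2** *Fix $k$ and $\varepsilon>0$, and consider (1.1) in undirected or directed graphs with unit costs and uniform demand $k$. For $k\ge4$, approximation within $k-2-\varepsilon$ is NP-hard. For $k\ge3$, approximation within $k-1-\varepsilon$ is NP-hard under the Unique Games Conjecture.* □

In directed graphs, hardness begins one step earlier.

**Theorem 3.3** *Problem (1.1) in directed graphs with unit costs and $d^-\equiv d^+\equiv2$ is APX-hard.*

**Proof.** We use a directed form of the double subdivision of Poljak [16]. Let $H=(U,E)$ be a cubic graph. Join every two vertices of $U$ by arcs in both directions. For each $ab\in E$, add a path $a\to u\to w\to b$ through two new vertices.

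By Lemma 2.1, a feasible set $S$ meets each of $\{a,u\}$, $\{u,w\}$ and $\{w,b\}$. Hence it contains one of $u,w$, and it contains both if $a,b\notin S$. In the latter case, replace $u$ by $a$. This produces a vertex cover of $H$ of size at most $|S|-|E|$.

Conversely, let $C$ be a vertex cover. For each edge, add $w$ to it if $a\in C$, and add $u$ otherwise. Every remaining vertex then has an in-neighbor and an out-neighbor in the resulting set, which is therefore feasible.

The optimum is thus $\tau(H)+|E|\le4\tau(H)$, and a $(1+\delta)$-approximate solution yields a $(1+4\delta)$-approximate vertex cover. Vertex cover in cubic graphs is APX-hard [1]. □

### 3.2 Growing Demands

Our main lower bound is the following.

**Theorem 3.4** *There is a constant $\beta>0$ with the following property. Fix $0<\gamma<1$ and a polynomial-time computable integer function $k(n)\ge2$. Then (1.1) on $n$-vertex undirected or directed graphs, with unit costs and uniform demand $k(n)$, cannot be approximated in polynomial time within*
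$$\beta\gamma\min\{k(n),(\ln n)^{1-\gamma}\},$$
*unless $\mathrm{NP}\subseteq\mathrm{DTIME}(L^{O(\log\log L)})$.*

The reduction of [7] encodes each label of a constraint graph by a long code, whose size limits the range of $k$. We encode only short hash values of the label. A constant number of these encodings will suffice to recover a short list of labels.

We first prove a covering lemma. It plays the role of the bound on multiply intersecting families in [7].

**Lemma 3.5** *Let $\mathcal F\subseteq[s]^m$ satisfy $|\mathcal F|\ge s^m/2$. Then there are $F^1,\dots,F^{2s}\in\mathcal F$, not necessarily distinct, such that all but at most $5s$ pairs $(i,a)\in[m]\times[s]$ satisfy $F^j_i=a$ for some $j$.*

**Proof.** We build the $2s$ vectors simultaneously, one coordinate at a time. Let $\mu_j$ be the fraction of the completions of the $j$th prefix that lie in $\mathcal F$. We keep every $\mu_j$ positive. The potential $\Phi=\sum_j\ln\mu_j$ is initially at least $-2s\ln2$ and never exceeds 0.

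Among the members of $\mathcal F$ extending the $j$th prefix, let $P_{ja}$ be the fraction whose next coordinate is $a$. Appending $a$ multiplies $\mu_j$ by $sP_{ja}$. Call $a$ *rare* if $\sum_jP_{ja}<1$.

Consider the nonnegative matrices that vanish wherever $P$ does, have row sums 1, and have column sum at least 1 at every value that is not rare. They form an integral polytope, by total unimodularity, and this polytope contains $P$. Hence there are values $a_1,\dots,a_{2s}$ that include every value that is not rare and satisfy
$$\sum_j\ln(sP_{ja_j})\ge\sum_{j,a}P_{ja}\ln(sP_{ja}).$$
We append $a_j$ to the $j$th prefix.

The function $\phi(u)=u\ln u-u+1$ is convex and nonnegative, and it decreases on $[0,1]$. The right-hand side above equals
$$\frac1s\sum_{a,j}\phi(sP_{ja})\ \ge\ 2\sum_a\phi\Big(\frac12\sum_jP_{ja}\Big).$$
Thus $\Phi$ increases by at least $2\phi(1/2)=1-\ln2$ for each rare value. Over all coordinates, the number of rare values is at most $2s\ln2/(1-\ln2)<5s$. At the end, $\mu_j>0$ means $F^j\in\mathcal F$. □

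We use the PCP theorem [3] with parallel repetition [17] in the following form. There is a constant $c_0\ge1$ such that, from a 3SAT formula of length $L$ and an integer $K\ge2$, one can construct in time $L^{O(\log K)}$

- a regular graph $(W,E)$,
- a label set $\Sigma$ with $|\Sigma|\le K^{c_0}$, and
- a nonempty relation $\pi_{ww'}\subseteq\Sigma\times\Sigma$ for each $ww'\in E$.

If the formula is satisfiable, some labeling of $W$ satisfies every relation. Otherwise, no labeling satisfies more than a $K^{-16}$ fraction of them. The usual construction [8] is bipartite and biregular. Replacing each vertex by as many copies as there are vertices on the other side makes it regular and preserves its value.

**Lemma 3.6** *Let $b=\lceil2c_0/\gamma\rceil$, and suppose that $s=\lfloor(K-1)/(4b)\rfloor$ is positive. From a 3SAT formula of length $L$, one can construct in time $L^{O(\log K)}\exp(O(K^{1+\gamma}\log K))$ a hypergraph $H=(U,\mathcal E)$ with edges of size at most $K-1$ such that*

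(i) *$\tau(H)\le|U|/s$ if the formula is satisfiable, and*

(ii) *$\tau(H)>|U|/16$ otherwise.*

**Proof.** Put $m=\lceil20K^\gamma\rceil$ and $R=ms$, so that $R\le21K^2\le K^7$. Let $\Psi$ be a universal family of $K^{O(1)}$ hash functions $\psi:\Sigma\to[m]\times[s]$ [6]. That is, two distinct labels collide under at most a $1/R$ fraction of $\Psi$. Define
$$U=W\times\Psi\times[s]^m.$$
We say that the vertex $(w,\psi,F)$ *captures* the label $\sigma$ *at* $w$ if $\psi(\sigma)=(i,F_i)$ for some $i$.

For each $ww'\in E$, we put into $\mathcal E$ every set of at most $K-1$ vertices, all with first component $w$ or $w'$, that has the following property: for every $(\sigma,\sigma')\in\pi_{ww'}$, some member captures $\sigma$ at $w$ or captures $\sigma'$ at $w'$. Such sets exist, since the $s$ constant vectors for one pair $(w,\psi)$ capture all labels at $w$. There are at most $(2|\Psi|s^m+1)^{K-1}$ candidates for each $ww'$, which gives the time bound.

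(i) Take a labeling that satisfies all relations, and select every vertex that captures the label assigned to its first component. This selects exactly $|U|/s$ vertices and meets every edge.

(ii) Suppose that $C$ is a vertex cover with $|C|\le|U|/16$. Call a pair $(w,\psi)$ *good* if at least half of the vertices $(w,\psi,F)$ lie outside $C$. Call $w$ *good* if $(w,\psi)$ is good for at least half of the $\psi\in\Psi$. If $w$ is not good, then $C$ contains more than a quarter of the vertices with first component $w$. Hence at least three quarters of $W$ is good. By regularity, at least half of the edges in $E$ have two good ends.

We claim that, for every good $w$, some set $e_w\subseteq U\setminus C$ of at most $2sb$ vertices with first component $w$ leaves fewer than $R$ labels uncaptured at $w$.

Start with $e_w=\emptyset$, and let $Y$ be the current set of uncaptured labels. Suppose $|Y|\ge R$. For $\psi\in\Psi$, put
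$$Q(\psi)=\sum_{y\in[m]\times[s]}|Y\cap\psi^{-1}(y)|^2.$$
Its average over $\Psi$ is at most $|Y|+|Y|^2/R\le2|Y|^2/R$. Therefore some good pair $(w,\psi)$ has $Q(\psi)\le4|Y|^2/R$.

Apply Lemma 3.5 to $\{F\mid(w,\psi,F)\notin C\}$, and add the resulting vertices to $e_w$. The labels that remain uncaptured are mapped by $\psi$ into a set of at most $5s$ pairs. By the Cauchy–Schwarz inequality, their number is at most
$$\sqrt{5s\,Q(\psi)}\le\sqrt{20/m}\;|Y|\le K^{-\gamma/2}|Y|.$$
Since $|\Sigma|\le K^{c_0}$, at most $b$ such rounds bring $|Y|$ below $R$. This proves the claim. Let $Y_w$ be the final set of uncaptured labels.

Now let $ww'\in E$ have two good ends. The set $e_w\cup e_{w'}$ has at most $4sb\le K-1$ vertices and avoids $C$, so it is not in $\mathcal E$. Hence $\pi_{ww'}$ meets $Y_w\times Y_{w'}$. Give each good $w$ with $Y_w\ne\emptyset$ a uniformly random label from $Y_w$, and label the rest arbitrarily. The expected fraction of satisfied relations is at least $1/(2R^2)\ge K^{-15}$. Thus the formula is satisfiable. □

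**Proof of Theorem 3.4.** Put $\beta=1/(384c_0)$, and suppose that an algorithm with the stated ratio exists. Given a long formula of length $L$, let
$$n=\lceil L^{c_1\ln\ln L}\rceil,\qquad K=\min\{k(n),\lceil(\ln n)^{1-\gamma}\rceil\},$$
where $c_1$ is a sufficiently large constant. An approximation ratio is at least 1, so $\beta\gamma K\ge1$. Since $b\le3c_0/\gamma$, we have
$$s\ge\frac{\gamma K}{12c_0}-1\ge16\beta\gamma K.$$

For large $L$ we have $\ln K\le2\ln\ln L$. The factor $L^{O(\log K)}$ in Lemma 3.6 is therefore at most $\sqrt n$. The other factor is $n^{o(1)}$, because $K^{1+\gamma}=O((\ln n)^{1-\gamma^2})$. Hence we can add isolated vertices to $H$ so that Lemma 3.1 produces a graph with exactly $n$ vertices. We continue to write $U$ for the original vertex set.

If the formula is satisfiable, the algorithm returns a solution of size at most $\beta\gamma K|U|/s\le|U|/16$. Otherwise, no such solution exists. This decides 3SAT in time $n^{O(1)}=L^{O(\log\log L)}$. □

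## 4 Deficient Sets in the Extended Problem

From now on, $k\ge15$ is an upper bound on the demands, and we assume one of the following.

- **(U)** $G$ is undirected.
- **(D)** $G$ is directed, and each of $d^-$ and $d^+$ is constant.

Fix a direction and put $p(X)=d(X)-|N(X)|$. A nonempty set $X$ is *$x$-deficient* if $x(\overline X)<p(X)$. An inclusionwise minimal $x$-deficient set can be found in polynomial time, by repeatedly maximizing the supermodular functions $p_t(\cdot\,;x)$ over subsets of the current set that omit one vertex.

We call $X$ *solid* if $p(X)>0$ and $p(Y)<p(X)$ for every nonempty $Y\subsetneq X$. A minimal $x$-deficient set is solid, because $p(Y)\le x(\overline Y)\le x(\overline X)<p(X)$. A *leader* of $X$ is a terminal $t\in X$, of the same direction, with $d(t)=d(X)$.

A vertex can be a neighbor of solid sets with arbitrarily many different leaders, as in Lemma 3.1. In contrast, a few leaders account for all the solid sets that *contain* it. The counting argument below follows Nutov's bound on the overlap of minimal tight sets (see [14, Theorem 10]).

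**Lemma 4.1** *For each $v\in V$, there is a set $T(v)$ of terminals that includes a leader of every solid set containing $v$, in either direction, and satisfies $\sum_{t\in T(v)}d(t)\le k^3$.*

**Proof.** In case (D), take the two terminals at $v$.

In case (U), take an inclusionwise minimal set $T(v)$ that includes the required leaders. For each $t\in T(v)$, there is a solid set $X_t\ni v$ whose only leader in $T(v)$ is $t$. Let $t,t'\in T(v)$ be distinct with the same demand $j$, and write $X=X_t$ and $Y=X_{t'}$. Then $t\notin Y$ and $t'\notin X$.

We claim that $t\in N(Y)$ or $t'\in N(X)$. Since $G$ is undirected,
$$N(X\setminus\overline Y)\subseteq(N(X)\setminus Y)\cup(N(Y)\cap X).$$
Together with the symmetric inclusion, this gives
$$|N(X\setminus\overline Y)|+|N(Y\setminus\overline X)|\le|N(X)|+|N(Y)|.$$
If the claim fails, then $t\in X\setminus\overline Y$ and $t'\in Y\setminus\overline X$, and so $p(X\setminus\overline Y)+p(Y\setminus\overline X)\ge p(X)+p(Y)$. Both subsets are proper, as they omit $v$. This contradicts solidity.

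Suppose that $T(v)$ has $\ell$ terminals of demand $j$. Each has $|N(X_t)|\le j-1$, so the claim gives $\binom\ell2\le\ell(j-1)$, that is, $\ell\le2j-1$. Finally, $\sum_{j=1}^kj(2j-1)\le k^3$. □

The sets $T(v)$ appear only in the analysis and are never computed.

**Lemma 4.2** *Let $x$ be integral, and let $X$ be a minimal $x$-deficient set with leader $t$. Then $h_t(x+\chi_v)=h_t(x)-1$ for every $v\in X$.*

**Proof.** Let $Y\ni t$ maximize $p_t(\cdot\,;x)$. Supermodularity gives $p_t(X\cap Y;x)\ge p_t(X;x)>0$, so $X\subseteq Y$ by minimality. Adding $\chi_v$ therefore lowers the value of every maximizer by one. By integrality, every other set already has value at most $h_t(x)-1$. □

## 5 A Matching Approximation Algorithm

Throughout this section, $r=k-1$.

### 5.1 A Linear Programming Relaxation

For $v\in V$ and $j\in[k]$, let $\Delta_{v,j}=c_v(j)-c_v(j-1)$ be the price of the $j$th unit of supply at $v$. We assume that these numbers are given as rationals. For $x\in\{0,\dots,k\}^V$, put
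$$g_t(x;v,j)=h_t(x\vee(j-1)\chi_v)-h_t(x\vee j\chi_v)\ge0.$$
Following Wolsey's formulation of submodular cover [21], we minimize $\Delta\cdot z=\sum_{v,j}\Delta_{v,j}z_{v,j}$ subject to

$$\sum_{v,j}g_t(x;v,j)\,z_{v,j}\ge h_t(x)\qquad(x\in\{0,\dots,k\}^V,\ t\text{ a terminal}),\tag{5.1}$$

$$1\ge z_{v,1}\ge\dots\ge z_{v,k}\ge z_{v,k+1}=0\qquad(v\in V).\tag{5.2}$$

**Lemma 5.1** *The optimum of this program is at most the optimum of (2.1).*

**Proof.** Let $x^*$ be feasible for (2.1). We may assume that its entries are at most $k$. Put $z_{v,j}=\min\{1,\max\{0,x^*(v)-j+1\}\}$. Concavity gives $\sum_j\Delta_{v,j}z_{v,j}\le c_v(x^*(v))$.

For integral $x$, the function $\delta\mapsto h_t(x\vee\delta\chi_v)$ has the form $\max\{a,\ a'-\max\{0,\delta-x(v)\}\}$ with integers $a,a'$. It is thus linear between consecutive integers. Hence the left-hand side of (5.1) equals
$$\sum_v\big(h_t(x)-h_t(x\vee x^*(v)\chi_v)\big).$$
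By Lemma 2.2, applied one coordinate at a time, this sum is at least $h_t(x)-h_t(x\vee x^*)=h_t(x)$. □

Since $g_t(x;v,j)=0$ for $j\le x(v)$, condition (5.2) implies
$$\sum_jg_t(x;v,j)\,z_{v,j}\le z_{v,x(v)+1}\,h_t(x).\tag{5.3}$$

**Lemma 5.2** *Let $z$ satisfy (5.2), let $x$ be integral, and let $X$ be $x$-deficient. Then either*
$$\sum_{v\in\overline X}z_{v,x(v)+1}\ge1,\tag{5.4}$$
*or an inequality (5.1) violated by $z$ can be found in polynomial time.*

**Proof.** Let $x'$ equal $x$ on $\overline X$ and $k$ elsewhere, and let $t$ be a leader of $X$. Then $h_t(x')>0$. By (5.3), inequality (5.1) for $x'$ and $t$ implies (5.4). □

### 5.2 The Rounding Algorithm

Lemma 3.1 suggests that units with $z_{v,j}\ge1/r$ should be bought outright. We buy each other unit with probability slightly below $rz_{v,j}$, and use the saving to repair the sets that remain deficient. Independent rounding followed by repairs was used for set cover with bounded frequency by Saket and Sviridenko [19]. Here the sets $\overline X$ are exponentially many and have unbounded size. The key is that we repair only *inside* $X$, so that Lemma 4.1 applies.

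We do not separate (5.1) exactly. As in Carr *et al.* [5], the rounding procedure itself looks for violated inequalities. Define
$$q_{v,j}=(1+z_{v,j})\max\{0,1-rz_{v,j}\}.$$
These numbers lie in $[0,1]$, are nondecreasing in $j$, and satisfy
$$q_{v,j}\le e^{-(r-1)z_{v,j}}.\tag{5.5}$$

**Algorithm ROUND**

**Input:** A vector $z$ satisfying (5.2).

**Output:** A violated inequality (5.1), or a feasible integral supply.

**Step 0.** For each $v\in V$ and $j\in[k]$ with $z_{v,j}<1/r$, run the following *test*. Set $x:=(j-1)\chi_v$ and repeat (I) and (II).

- (I) If $z$ violates (5.1) for $x$ and some terminal, output that inequality and halt.
- (II) Give each pair $(u,i)$ with $u\ne v$ and $x(u)<i\le k$ the weight $z_{u,i}-z_{u,i+1}$. If no weight is positive, end the test. Otherwise choose a pair with probability proportional to its weight, and set $x(u):=i$.

**Step 1.** Independently for each $v$, draw $\xi(v)\in\{0,\dots,k\}$ so that $\Pr[\xi(v)<j]=q_{v,j}$ for all $j\in[k]$. Set $x:=\xi$.

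**Step 2.** While $x$ is infeasible, do the following.

- (I) Find a minimal $x$-deficient set $X$. If (5.4) fails, output the inequality given by Lemma 5.2 and halt.
- (II) Choose $v\in X$ minimizing $\Delta_{v,x(v)+1}$, and set $x(v):=x(v)+1$.

**Step 3.** Output $x$. □

No entry of $x$ ever exceeds $k$, so each test and the loop in Step 2 make at most $nk$ updates. We call $z$ *stable* if each test, run on its own, finds a violation with probability at most $1/(8k^4)$.

The next proof uses the Poisson clock argument of Calinescu *et al.* [4]. See also [10] for randomized rounding of Wolsey's program.

**Lemma 5.3** *Let $z$ be stable, and suppose that $\Pr[\xi(v)=j-1]>0$, where $j\in[k]$. Then every terminal $t$ satisfies*
$$\mathbb E[h_t(\xi)\mid\xi(v)=j-1]\le d(t)\Big(e^{3-k}+\frac1{8k^4}\Big).$$

**Proof.** The assumption gives $q_{v,j}>0$, and so $z_{v,j}<1/r$. Consider a process $(x_\theta)_{\theta\ge0}$ that starts at $(j-1)\chi_v$. Each pair $(u,i)$ with $u\ne v$ has an independent Poisson clock of rate $z_{u,i}-z_{u,i+1}$. When this clock rings, the state $x$ becomes $x\vee i\chi_u$. The sequence of distinct states has the same distribution as in the test for $(v,j)$.

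At a state $x$ for which (5.1) holds, the expected rate of decrease of $h_t$ is
$$
\begin{aligned}
\sum_{u\ne v}\sum_i(z_{u,i}-z_{u,i+1})\big(h_t(x)-h_t(x\vee i\chi_u)\big)
&=\sum_{u\ne v}\sum_ig_t(x;u,i)\,z_{u,i}\\
&\ge(1-1/r)\,h_t(x).
\end{aligned}
$$
The equality is summation by parts, and the inequality follows from (5.1) and (5.3).

Let $M_\theta=h_t(x_\theta)$ until the process first reaches a state with a violated inequality, and let $M_\theta=0$ from that moment on. Then $\frac{d}{d\theta}\mathbb EM_\theta\le-(1-1/r)\mathbb EM_\theta$, and so
$$\mathbb EM_{r-1}\le d(t)e^{-(r-1)^2/r}\le d(t)e^{3-k}.$$
By stability, $\mathbb Eh_t(x_{r-1})$ exceeds $\mathbb EM_{r-1}$ by at most $d(t)/(8k^4)$.

The coordinates of $x_{r-1}$ are independent, and $\Pr[x_{r-1}(u)<i]=e^{-(r-1)z_{u,i}}$ for $u\ne v$. By (5.5), the vector $\xi$ conditioned on $\xi(v)=j-1$ stochastically dominates $x_{r-1}$. The lemma follows because $h_t$ is nonincreasing. □

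**Lemma 5.4** *If $z$ is stable, the supply bought in Steps 1 and 2 has expected cost at most $r\,\Delta\cdot z$.*

**Proof.** Step 1 buys every unit with $z_{v,j}\ge1/r$. Hence $z_{v,x(v)+1}<1/r$ holds for all $v$ throughout Step 2.

Consider an execution of Step 2(II), which we call a *repair*, and put
$$w=\sum_{v\in X}z_{v,x(v)+1}.$$
Since $|N(X)|\le r$, inequality (5.4) gives $w>0$. For each $v\in X$, we charge the amount $\Delta_{v,j}z_{v,j}/w$ to the pair $(v,j)$ with $j=x(v)+1$. These charges pay for the repair, because a minimum is at most a weighted average. Note that $(v,j)$ can be charged only if $\xi(v)<j$. Call the repair *heavy* if $w\ge1/(2r)$, and *light* otherwise.

*Heavy repairs.* By Lemmas 4.1 and 4.2, every repair with $v\in X$ lowers $h_t$ by one for some $t\in T(v)$. There are thus at most $\sum_{t\in T(v)}h_t(\xi)$ such repairs. We apply Lemma 5.3 to each possible value of $\xi(v)$ below $j$. The expected charge to $(v,j)$ from heavy repairs is then at most
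$$\Delta_{v,j}z_{v,j}\,q_{v,j}\cdot2rk^3\Big(e^{3-k}+\frac1{8k^4}\Big).\tag{5.6}$$

*Light repairs.* In a light repair, the terms of (5.4) indexed by $N(X)$ sum to more than $1-1/(2r)$, and each is less than $1/r$. Hence $|N(X)|=r$, and each of these terms exceeds $1/(2r)$. Deficiency now forces $d(X)=k$ and $x(\overline X)=0$. With $V_0=\{u\mid z_{u,1}<1/(2r)\}$, we obtain
$$X\subseteq V_0,\qquad N(X)\cap V_0=\emptyset.$$

Suppose that the direction is $-$; the other direction is symmetric. Let $t$ be a leader of $X$, and let $C$ be the set of vertices that can reach $t$ in $G[V_0]$. Then $C\subseteq X$ and $N(C)\subseteq N(X)$. So $C$ is $x$-deficient, and $C=X$ by minimality. In case (U), this makes $X$ a component of $G[V_0]$. In case (D), every vertex of $X$ is a leader and so determines $X$.

Consequently, each vertex $v$ lies in at most one set per direction that can undergo a light repair, and this set depends only on $z$. It undergoes at most one light repair, since $x(\overline X)>0$ afterwards.

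Fix such a set $X\ni v$, for which $w=\sum_{u\in X}z_{u,1}$. Its light repair requires $\xi$ to vanish at $v$ and on $N(X)$. By independence, the inequality of arithmetic and geometric means, and (5.4), this has probability
$$q_{v,1}\prod_{u\in N(X)}q_{u,1}\le q_{v,1}\Big(1+\frac1r\Big)^r\Big(1-\sum_{u\in N(X)}z_{u,1}\Big)^r\le e\,q_{v,1}w^r.$$
The factor $w^r$ outweighs the factor $1/w$ in the charge. Allowing for both directions, the expected charge to $(v,j)$ from light repairs is at most
$$\Delta_{v,j}z_{v,j}\,q_{v,j}\cdot2e(2r)^{1-r}.\tag{5.7}$$

*Total cost.* A pair with $z_{v,j}\ge1/r$ costs $\Delta_{v,j}\le r\Delta_{v,j}z_{v,j}$ and is never charged. For any other pair, write $\zeta=z_{v,j}$. Its expected cost in Step 1 is
$$\Delta_{v,j}(1-q_{v,j})=r\Delta_{v,j}\zeta-\Delta_{v,j}\zeta(1-r\zeta).$$
We have $q_{v,j}\le(k/r)(1-r\zeta)$. By (5.6) and (5.7), the expected charge to the pair is at most $\Delta_{v,j}\zeta(1-r\zeta)$ times
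$$2k^4e^{3-k}+\frac14+\frac{2ek}{r}(2r)^{1-r}.$$
For $k\ge15$, this factor is at most $0.63+0.25+0.01<1$. Each pair therefore contributes at most $r\Delta_{v,j}z_{v,j}$. □

### 5.3 The Approximation Threshold

**Theorem 5.5** *Let $k\ge15$ and $\varepsilon>0$. Suppose that the demands are integers at most $k$, and that the graph is undirected or each of $d^-$ and $d^+$ is constant. Then a randomized algorithm always finds a feasible integral supply whose cost is at most $k-1+\varepsilon$ times the optimum of (2.1). Its expected running time is polynomial in the input size, $k$ and $1/\varepsilon$. The same ratio holds for the integral version and for (1.1).*

**Proof.** Assume $\varepsilon\le1$, and put $\delta=\varepsilon/(k+1)$. Fix a budget $B>0$, and let $z$ satisfy (5.2) and $\Delta\cdot z\le B$. Call a run of ROUND *successful* if it returns a violated inequality or a feasible supply of cost at most $(r+\delta)B$.

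If $z$ is not stable, a run succeeds with probability at least $1/(8k^4)$. If $z$ is stable, it succeeds with probability at least $\delta/(r+\delta)$, by Lemma 5.4 and Markov's inequality. Repetition therefore gives a successful run in expected polynomial time.

We use this procedure as the separation routine in the ellipsoid method for the system consisting of (5.1), (5.2) and $\Delta\cdot z\le B$. Either we obtain a feasible supply of cost at most $(r+\delta)B$, or we prove that the system is infeasible. In the latter case, the optimum exceeds $B$ by Lemma 5.1.

The problem is trivial if every $\Delta_{v,j}$ is zero, so let $\Delta_{\min}$ be the smallest positive one. Start with $B=\Delta_{\min}/(2k)$, and multiply $B$ by $1+\delta$ until a supply is found. This happens at the latest when $B\ge\sum_{v,j}\Delta_{v,j}$. A supply found for the first budget costs less than $\Delta_{\min}$, and hence costs nothing. A supply found later costs at most $(r+\delta)(1+\delta)\le k-1+\varepsilon$ times the optimum. □

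Combining this with Theorems 3.2 and 3.4 gives the following.

**Corollary 5.6** *Consider (1.1) or (2.1) with integer demands at most $k$, in undirected graphs or in directed graphs with uniform demands. The infimum of the ratios achievable by Las Vegas algorithms in expected polynomial time*

(i) *lies between $k-2$ and $k-1$ for each fixed $k\ge15$, if $\mathrm{NP}\ne\mathrm{ZPP}$;*

(ii) *equals $k-1$ for each fixed $k\ge15$, if in addition the Unique Games Conjecture holds;*

(iii) *is $\Theta(k)$ for polynomial-time computable $2\le k(n)\le(\ln n)^{1-\gamma}$ with fixed $0<\gamma<1$, if $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(L^{O(\log\log L)})$.* □

## 6 Conclusion

We have shown that, for undirected graphs and for uniform demands, the logarithmic ratio of [18] for requirements $\kappa$ can be replaced by one that is linear in the largest demand. Under the stated hypotheses, it can be lowered no further: the threshold is exactly $k-1$ for fixed $k\ge15$, and it remains linear up to $k=(\ln n)^{1-\gamma}$.

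Three questions remain open. For $3\le k\le14$, our upper bound is only $14+\varepsilon$. We do not know whether linear hardness persists all the way to $k=\Theta(\log n)$. Finally, we have not derandomized the algorithm.
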